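# Multistart Collapse of Multiobjective Descent Methods in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for multiobjective optimization problems (MOPs) need no weights, and Pareto fronts are commonly drawn by running them from many random points. We show that this procedure breaks down in high dimensions. Consider any smooth strongly convex problem in $\mathbb R^n$ with at most $e^{cn}$ objectives. With overwhelming probability, $e^{cn}$ runs of the steepest descent or Barzilai-Borwein descent method, started uniformly in a cube or on a sphere, all end within $\varepsilon R$ of a single Pareto solution. Here $R$ is the diameter of the sampling region together with the individual minimizers, and the Armijo constant must avoid a set of measure $\varepsilon$. The constant $c>0$ depends only on $\varepsilon$, the curvature bounds and the parameters of the method. The same holds with BFGS trade-off metrics for runs whose dual subproblems are uniformly nondegenerate. For a fixed metric, the exponential order in $n$ is sharp. For two random quadratics with equal spectra, equal initial scalings and starting points of norm $O(\sqrt n)$, neither an exceptional set nor nondegeneracy is needed, and the selected point is the minimizer of the equally weighted sum.

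**Keywords** Multiobjective optimization · Barzilai-Borwein's rule · Variable metric method · Multistart · Concentration of measure

## 1 Introduction

We study the unconstrained multiobjective optimization problem
$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$
where $F=(F_1,\dots,F_m)$ is continuously differentiable. Its solutions form the Pareto set, whose image is the Pareto front. A decision maker usually wants to see a range of these trade-offs.

Scalarization produces different trade-offs by varying weights. Descent methods have no weights to vary, so their users vary the starting point. This practice, called multistart, is the usual way to draw a front in the literature on these methods.

### 1.1 Descent methods

Fliege and Svaiter [9] proposed the steepest descent method (SDMO). The variable metric method (VMMO) [1, 4] adds one quasi-Newton matrix shared by all objectives. The Barzilai-Borwein descent method (BBDMO) [5] rescales each objective by a curvature estimate. Chen, Tang and Yang [6] combined the two devices in BBDMO_VM, a method aimed at large-scale problems. Later work treats acceleration [7], composite objectives [8] and lower complexity bounds [18].

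These results describe how fast one run approaches the Pareto set, but not where it arrives. The experiments in [6] show that the second issue matters. They use 200 random starts on quadratics with up to 500 variables, and VMMO is reported to return biased solutions.

### 1.2 Multistart and high dimensions

Multistart can give poorly spread fronts in practice, which is one motivation for front-descent algorithms [12, 13]. For a single random objective, the progress of first-order methods becomes deterministic as the dimension grows [2, 17]. Stability of algorithms has also been used to prove their limitations on random problems [10]. We know of no comparable result on the Pareto solution selected by a descent method.

This raises the question that we address: *on a large-scale problem, does varying the starting point vary the trade-off?*

Concentration of measure does not answer it directly, because the map from the starting point to the limit need not be continuous. Line searches jump, secant ratios degenerate as the steps shrink, and the steepest descent direction is only Hölder continuous [19]. Moreover, the limit is a vector, and even Lipschitz vector-valued maps need not concentrate.

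Our contributions are as follows. Throughout, $R$ is the diameter of the sampling region together with the individual minimizers.

- For every smooth strongly convex problem and most Armijo constants, exponentially many random runs of SDMO or BBDMO end within $\varepsilon R$ of one point (Theorem 5.1). The number of objectives may be exponential in $n$, with a small enough rate. For VMMO and BBDMO_VM the result covers all runs with uniformly nondegenerate dual subproblems, without any assumed bound on the BFGS matrices. For SDMO, objective values after a fixed number of iterations concentrate even without convexity (Theorem 5.2).
- The bounds have the right form. For a fixed metric, reaching another Pareto solution in the sampling cube takes $e^{\Theta(n)}$ runs (Corollary 5.2). The worst-case spread of SDMO decays only like a power of $1/\ln n$ (Proposition 5.1). For two objectives with well separated minimizers, it decays like a power of $1/n$.
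- For random quadratics of the type tested in [6], with equal spectra and starts of norm $O(\sqrt n)$, all four methods select the equally weighted solution when their initial scalings are equal (Theorem 6.1).

The accuracy is measured relative to $R$. The results therefore say nothing when the Pareto set is negligible compared with the sampling region. In particular, they do not describe the quadratic experiments of [6], whose boxes have side $2n$.

Section 2 collects notation and concentration inequalities. Section 3 states the methods and proves a dimension-free convergence rate. Section 4 studies their stability. Section 5 contains the main results and Section 6 treats random quadratics. Section 7 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, $\mathbf 1$ for the all-ones vector, and $\|x\|_B^2=\langle x,Bx\rangle$. The symbol $\preceq$ denotes the componentwise order on vectors and the semidefinite order on matrices.

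**Definition 2.1.** A point $p$ is a *Pareto solution* if no $x$ satisfies $F(x)\preceq F(p)$ and $F(x)\ne F(p)$.

Except in Section 5.2, we make the following assumption.

**Assumption 2.1.** Every $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $x_i^*$ be the minimizer of $F_i$. We use two measures of optimality, the second taken from [20]:
$$v(x)=\min_{\lambda\in\Delta_m}\Big\|\sum_i\lambda_i\nabla F_i(x)\Big\|,\qquad u(x)=\sup_y\min_{i}\{F_i(x)-F_i(y)\}.$$
The function $v$ is $L$-Lipschitz. Under Assumption 2.1 its zeros are exactly the Pareto solutions.

**Lemma 2.1.** The following statements hold.

(i) $v(x)^2/(2L)\le u(x)\le v(x)^2/(2\mu)$.

(ii) If $F(z)\preceq F(x)$ and $F(z')\preceq F(x)+2\beta\mathbf 1$, then $\frac\mu8\|z-z'\|^2\le u(x)+\beta$.

*Proof.* (i) Let $\lambda$ attain $v(x)$ and put $g=\sum_i\lambda_i\nabla F_i(x)$. Strong convexity of $\sum_i\lambda_iF_i$ gives the upper bound. For the lower bound, take $y=x-g/L$ and use $\langle\nabla F_i(x),g\rangle\ge\|g\|^2$.

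(ii) The midpoint $y$ of $z$ and $z'$ satisfies $F_i(y)\le F_i(x)+\beta-\frac\mu8\|z-z'\|^2$ for every $i$. ∎

**Assumption 2.2.** The starting point has law $\mathbb P$, the uniform distribution on a cube or on a sphere in $\mathbb R^n$. The number $R$ is the diameter of $\operatorname{supp}\mathbb P\cup\{x_1^*,\dots,x_m^*\}$.

Any Borel sets $S,S'$ at distance at least $\delta R$ then satisfy
$$\min\{\mathbb P(S),\mathbb P(S')\}\le2e^{-n\delta^2/2}.\tag{1}$$

For the cube, recall that two sets at distance $d$ have standard Gaussian measures with product at most $e^{-d^2/4}$ [15]. The uniform law on a cube of side $a\le R/\sqrt n$ is the image of the Gaussian law under an $a/\sqrt{2\pi}$-Lipschitz map. This gives (1).

On a sphere of radius $r\le R/2$, the points at distance at least $t$ from a set of probability at least $1/2$ have probability at most $2e^{-nt^2/(2r^2)}$ [14, Theorem 14.1.1]. Apply this with $t=\delta R/2$ to the more likely of the sets $\{\operatorname{dist}(\cdot,S)\le t\}$ and $\{\operatorname{dist}(\cdot,S)\ge t\}$.

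We need concentration for functions that are controlled on only part of the space.

**Lemma 2.2.** Let $f$ be a Borel function on a Borel set $\mathcal A$. Suppose that $|f(x)-f(x')|\le\beta$ whenever $x,x'\in\mathcal A$ and $\|x-x'\|\le\delta R$. Then there is a number $\bar f$ with
$$\mathbb P\{x\in\mathcal A:|f(x)-\bar f|>\beta\}\le5e^{-n\delta^2/2}.$$

*Proof.* Put $q=3e^{-n\delta^2/2}$. We may assume $\mathbb P(\mathcal A)>q$. Let $\bar f$ be the least $s$ with $\mathbb P(\mathcal A\cap\{f\le s\})\ge q$. Then $\mathbb P(\mathcal A\cap\{f<\bar f\})\le q$. The sets $\mathcal A\cap\{f\le\bar f\}$ and $\mathcal A\cap\{f>\bar f+\beta\}$ are at distance at least $\delta R$. The first has probability at least $q$, so (1) bounds the probability of the second. ∎

## 3 Gradient descent methods for MOPs

### 3.1 A common framework

Fix $\gamma\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$ and $\sigma_0\in(0,1/2)$. The Armijo constant $\sigma$ lies in $[\sigma_0,1/2]$.

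**Algorithm 1.** Given $x^0$, $B_0=I$ and $\alpha^0\in[\alpha_{\min},\alpha_{\max}]^m$, repeat for $k=0,1,\dots$

1. Compute
$$d^k=\arg\min_d\max_i\Big\{\frac{\langle\nabla F_i(x^k),d\rangle}{\alpha_i^k}+\frac12\|d\|_{B_k}^2\Big\}.$$
Let $\lambda^k$ solve the dual problem $\min_{\lambda\in\Delta_m}\|\sum_i\lambda_i\nabla F_i(x^k)/\alpha_i^k\|^2_{B_k^{-1}}$, and put $w_i^k=\lambda_i^k/\alpha_i^k$. If $d^k=0$, stay at $x^k$ forever.
2. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that $F_i(x^k+td^k)-F_i(x^k)\le\sigma t\langle\nabla F_i(x^k),d^k\rangle$ for all $i$. Put $s_k=t_kd^k$, $x^{k+1}=x^k+s_k$ and $y_i^k=\nabla F_i(x^{k+1})-\nabla F_i(x^k)$.
3. In the *fixed metric* version, put $B_{k+1}=I$. In the *BFGS* version, put $y_k=\sum_iw_i^{k-1}y_i^k$, with $w^{-1}=w^0$, and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\|s_k\|_{B_k}^2}+\frac{y_ky_k^T}{\langle s_k,y_k\rangle}.$$
4. Let $\alpha_i^{k+1}$ be the projection of $\langle s_k,y_i^k\rangle/\|s_k\|^2_{B_{k+1}}$ onto $[\alpha_{\min},\alpha_{\max}]$.

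The two versions are BBDMO and BBDMO_VM. With $\alpha_{\min}=\alpha_{\max}=1$ they become SDMO and VMMO with the componentwise Armijo search. All proofs remain valid if $w^k$ replaces $w^{k-1}$ in Step 3.

We use the same $\alpha^0$ in all runs. In [6] it is computed from an auxiliary point $x^{-1}$. For quadratic objectives and a fixed offset $x^0-x^{-1}$, that rule also gives the same $\alpha^0$ in all runs.

With $g_i=\nabla F_i(x^k)$ and the index $k$ omitted, the optimality conditions of Step 1 are
$$Bd=-\sum_iw_ig_i,\qquad\sum_iw_i\alpha_i=1,\qquad r_i:=\langle g_i,d\rangle+\alpha_i\|d\|_B^2\le0,\qquad w_ir_i=0.\tag{2}$$

The BFGS version uses the dual solution itself, which may be nonunique. The following condition makes it unique.

**Definition 3.1.** Let $\nu>0$. An iterate is *$\nu$-regular* if
$$\Big\|\sum_i\xi_i\frac{g_i}{\alpha_i}\Big\|\ge\nu\|\xi\|_1\max_i\|g_i\|\qquad\text{whenever }\sum_i\xi_i=0.$$
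A run is $\nu$-regular if all its iterates with $d^k\ne0$ are.

For $m=2$, this says that the two scaled gradients do not nearly coincide.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\mu,L,\gamma,\sigma_0,\alpha_{\min},\alpha_{\max}$, and on $\nu$ when it appears. They do not depend on $n$, $m$ or $R$.

### 3.2 Dimension-free linear convergence

The analysis in [6] assumes uniform bounds on $B_k$. We avoid this assumption by the trace-determinant argument of Byrd and Nocedal [3].

**Lemma 3.1.** The following statements hold.

(i) For any positive stepsizes, $C^{-k}I\preceq B_k\preceq C^kI$.

(ii) The Armijo stepsize satisfies $t_k\ge\min\{1,\gamma\alpha_{\min}q_k/L\}$, where $q_k=\|d^k\|^2_{B_k}/\|d^k\|^2$.

(iii) Every run converges to a Pareto solution $x^\infty$, and $v(x^k)\le Ce^{-ck}v(x^0)$.

*Proof.* (i) Put $a=\mu/\alpha_{\max}$ and $b=L/\alpha_{\min}$. The function $\sum_iw_iF_i$ is $a$-strongly convex with a $b$-Lipschitz gradient. Hence $\langle s_k,y_k\rangle\ge a\|s_k\|^2$ and $\|y_k\|^2\le b\langle s_k,y_k\rangle$. This gives $\|B_{k+1}\|\le\|B_k\|+b$. The inverse update is
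$$B_{k+1}^{-1}=\Big(I-\frac{s_ky_k^T}{\langle s_k,y_k\rangle}\Big)B_k^{-1}\Big(I-\frac{y_ks_k^T}{\langle s_k,y_k\rangle}\Big)+\frac{s_ks_k^T}{\langle s_k,y_k\rangle},\tag{3}$$
so $\|B_{k+1}^{-1}\|\le(1+b/a)^2\|B_k^{-1}\|+1/a$.

(ii) If $t\le\alpha_{\min}q_k/L$, then smoothness and (2) give $F_i(x^k+td^k)-F_i(x^k)\le\frac t2\langle g_i,d^k\rangle$. Such a $t$ passes the Armijo test.

(iii) Put $p_k=\|B_kd^k\|^2/\|d^k\|_{B_k}^2\ge q_k$ and $M=b-\ln a\ge1$. The function $\psi(B)=\operatorname{tr}B-\ln\det B-n$ is nonnegative and vanishes at $I$. In the BFGS version,
$$\psi(B_{k+1})=\psi(B_k)-p_k+\frac{\|y_k\|^2}{\langle s_k,y_k\rangle}-\ln\frac{\langle s_k,y_k\rangle}{\|s_k\|_{B_k}^2}\le\psi(B_k)+M-(p_k-\ln q_k).$$
Therefore $\sum_{j<k}(p_j-\ln q_j)\le kM$. Each term is at least $p_j-\ln p_j\ge p_j/2>0$. So at least half of the indices $j<k$ satisfy
$$p_j\le4M,\qquad q_j\ge e^{-2M}.$$
In the fixed metric version every index satisfies these bounds.

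At such an index, (ii) gives $t_j\ge c$. By (2), $\|d^j\|_{B_j}^2\ge v(x^j)^2/(\alpha_{\max}^2p_j)$. By Lemma 2.1(i), every objective then decreases by at least $c\,u(x^j)$, so $u(x^{j+1})\le(1-c)u(x^j)$. At the other indices $u$ does not increase. This proves the rate.

Lemma 2.1(ii) gives $\|x^l-x^k\|^2\le8u(x^k)/\mu$ for $l\ge k$. Thus the run converges, and $v(x^\infty)=0$. ∎

## 4 Stability analysis

The change of scale $x\mapsto x/R$, $F\mapsto F/R^2$ preserves Algorithm 1 and all the constants. In this section we therefore take $R=1$. If $x^0\in\operatorname{supp}\mathbb P$ and $F(x)\preceq F(x^0)$, then
$$\|\nabla F_i(x)\|^2\le2L\big(F_i(x^0)-F_i(x_i^*)\big)\le L^2.\tag{4}$$

Fix a horizon $K\ge1$. Let $\Lambda=2$ in the fixed metric version and $\Lambda=C^K\ge2$ in the BFGS version, so that $\Lambda^{-1}I\preceq B_k\preceq\Lambda I$ for $k\le K$. In this section, $\lesssim$, $\asymp$ and $O(\cdot)$ hide factors of at most $\Lambda^C$. By (2), $\|Bd\|\ge v/\alpha_{\max}$ and $\alpha_{\min}\|d\|_B^2\le v\|d\|$. Hence
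$$\|d\|\asymp v.\tag{5}$$

### 4.1 The direction-finding subproblem

We compare two subproblems. The second is marked by a tilde, and $\Delta$ denotes the difference between them. Part (i) below is a scaled, relative form of Svaiter's Hölder estimate [19].

**Lemma 4.1.** Consider two subproblems with scalings in $[\alpha_{\min},\alpha_{\max}]$ and metrics between $\Lambda^{-1}I$ and $\Lambda I$. Suppose that $v>0$ and that, for some $\rho\le1/2$,
$$\max_i\|\Delta g_i\|\le\rho v,\qquad\|\Delta\alpha\|_\infty\le\rho,\qquad\|\Delta B\|\le\rho.$$
Then the following statements hold.

(i) $\|\Delta d\|\lesssim\sqrt\rho\,v$.

(ii) If the first subproblem is $\nu$-regular, then $\|\Delta d\|\lesssim\rho v$ and $\|\Delta w\|_1\lesssim\rho$.

*Proof.* We have $v/2\le\tilde v\le3v/2$. Put $D=\|\Delta d\|/v$ and $W=\|\Delta w\|_1$. Both are $O(1)$. Subtracting the two copies of (2) gives
$$\sum_i\Delta w_i\,g_i=-B\Delta d+O(\rho v),\qquad\sum_i\Delta w_i\,\alpha_i=O(\rho),$$
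$$\Delta r_i=\langle g_i,\Delta d\rangle+\alpha_i\,\Delta(\|d\|_B^2)+O(\rho v^2),\qquad\Delta(\|d\|_B^2)=O\big((D+\rho)v^2\big).$$
By complementarity,
$$\sum_i\Delta w_i\,\Delta r_i=-\sum_i(w_i\tilde r_i+\tilde w_ir_i)\ge0.$$
Substituting the previous relations, we obtain
$$D^2\lesssim\rho\,(D+\rho+W).\tag{6}$$
This proves (i).

For (ii), let $G=\max_i\|g_i\|\ge v$. The numbers $\Delta\lambda_i=\alpha_i\Delta w_i+\tilde w_i\Delta\alpha_i$ sum to zero. Therefore
$$\nu G\|\Delta\lambda\|_1\le\Big\|\sum_i\Delta\lambda_i\frac{g_i}{\alpha_i}\Big\|\lesssim(D+\rho)v+\rho G.$$
It follows that $W\lesssim D+\rho$. Then (6) gives $D\lesssim\rho$, and hence $W\lesssim\rho$. ∎

### 4.2 Trajectories with prescribed stepsizes

We now separate the line search from the rest of the method. By Lemma 3.1(ii), the first $K$ stepsizes of every run belong to
$$\mathcal T=\big\{\gamma^j:\ j\ge0,\ \gamma^j\ge\min\{1,\gamma\alpha_{\min}/(L\Lambda)\}\big\},\qquad|\mathcal T|\le C\ln\Lambda.$$

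Fix $\eta\in(0,1/2]$ and an integer $K_0\ge0$, with $K_0=0$ in the BFGS version. For a word $\mathbf t=(t_0,\dots,t_{k-1})\in\mathcal T^k$ with $0\le k<K$, run Algorithm 1 with these stepsizes in place of the line search. Let $\mathcal A_{\mathbf t}$ be the Borel set of $x^0\in\operatorname{supp}\mathbb P$ for which

- $F(x^k)\preceq\dots\preceq F(x^0)$;
- $v(x^j)\ge\eta$ for all $j\le k$;
- $x^j$ is $\nu$-regular for $K_0\le j\le k$.

Neither this set nor the trajectories on it depend on $\sigma$.

**Lemma 4.2.** There is a constant $C$ with the following property. Let $x^0,\tilde x^0\in\mathcal A_{\mathbf t}$ and put
$$\Theta=\Lambda^{CK}\eta^{-2}\|x^0-\tilde x^0\|^{2^{-K_0}}.$$
If $\Theta\le1/2$, then $\|\Delta x^k\|+\|\Delta d^k\|\le\Theta$.

*Proof.* Write $v_j=v(x^j)$. Let $\rho_j$ be the maximum of $L\|\Delta x^j\|/v_j$, $\|\Delta\alpha^j\|_\infty$ and $\|\Delta B_j\|$. In the BFGS version, also include $\|\Delta w^{j-1}\|_1$ when $j\ge1$. Put $\theta_j=1/2$ for $j<K_0$ and $\theta_j=1$ otherwise.

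Suppose $\rho_j\le1/2$. Lemma 4.1 gives $\|\Delta d^j\|\lesssim\rho_j^{\theta_j}v_j$. If $j<k$, the same bound follows for $\Delta s_j$, $\Delta x^{j+1}$ and every $\Delta y_i^j$. In the BFGS version, Lemma 4.1(ii) gives it for $\Delta y_j$ as well.

The formulas in Steps 3 and 4 are unchanged if $s_j$, $y_j$ and all $y_i^j$ are divided by $v_j$. After this division, (5) shows that these vectors are $O(1)$ in both trajectories. The denominators are $\gtrsim1$, because $t_j\gtrsim1$. Consequently $\|\Delta B_{j+1}\|$ and $\|\Delta\alpha^{j+1}\|_\infty$ are $O(\rho_j^{\theta_j})$. Altogether,
$$\rho_{j+1}\le N_j\rho_j^{\theta_j},\qquad N_j=\Lambda^C\max\{1,v_j/v_{j+1}\}.$$

Since $u(x^j)$ is nonincreasing, Lemma 2.1(i) gives
$$\max\{1,v_j/v_{j+1}\}\le\sqrt{L/\mu}\,\sqrt{u(x^j)/u(x^{j+1})}.$$
The product telescopes, so $N_0\cdots N_{k-1}\le\Lambda^{CK}/\eta$. Also $\rho_0\le L\|\Delta x^0\|/\eta$.

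By induction, both $\rho_j$ and $\rho_j^{\theta_j}$ are at most $N_0\cdots N_{j-1}\rho_0^{2^{-K_0}}$. For $C$ large enough, the condition $\Theta\le1/2$ keeps these bounds below $1/2$, so the induction reaches $j=k$. Finally,
$$\|\Delta x^k\|+\|\Delta d^k\|\lesssim\rho_k^{\theta_k}v_k,$$
and $v_k\le L$ by (4). ∎

## 5 Concentration analysis

### 5.1 Strongly convex problems

The proof of the main theorem has two parts. First, nearly all runs make the same line search decisions, unless $\sigma$ is close to one of finitely many numbers. A similar choice of thresholds is used in replicable learning [11]. Second, strong convexity turns concentration of objective values into concentration of the limit itself.

**Theorem 5.1.** Suppose that Assumptions 2.1 and 2.2 hold, and let $\varepsilon\in(0,1/2]$. Consider one of the following cases.

| Case | Methods | Restriction | $\delta$ |
|---|---|---|---|
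| (a) | SDMO, BBDMO | none | $\exp(-\varepsilon^{-C})$ |
| (b) | SDMO, BBDMO | $m=2$ and $\lVert x_1^*-x_2^*\rVert\ge\nu R$ | $\varepsilon^{C}$ |
| (c) | VMMO, BBDMO_VM | only $\nu$-regular runs are considered | $\exp(-C\ln^2(1/\varepsilon))$ |

Then there are a set $\mathcal E\subset\mathbb R$ of Lebesgue measure at most $\varepsilon$ and a set $\mathcal G$ of starting points with
$$\mathbb P(\mathcal G)\ge1-\frac m\delta\,e^{-\delta n},$$
such that the following holds. For every $\sigma\in[\sigma_0,1/2]\setminus\mathcal E$, any two runs started in $\mathcal G$ satisfy
$$\|x^\infty-\tilde x^\infty\|\le\varepsilon R.$$

*Proof.* We take $R=1$.

*Step 1: parameters.* Put $\eta=\min\{1/2,\mu\varepsilon/4\}$. By Lemma 3.1(iii) and (4), there is $K\le C\ln(1/\varepsilon)$ such that every run has $v(x^K)<\eta$. Take $K_0=K$ in case (a) and $K_0=0$ in case (c).

In case (b), strong convexity gives $G=\max_i\|g_i\|\ge\mu\nu/2$ at every point. The segment between $g_1/\alpha_1$ and $g_2/\alpha_2$ contains a point of norm at most $v/\alpha_{\min}$. One of its endpoints has norm at least $G/\alpha_{\max}$. Thus
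$$\|g_1/\alpha_1-g_2/\alpha_2\|\ge G/\alpha_{\max}-v/\alpha_{\min}.$$
By Lemma 3.1(iii), there is $K_0\le C$ from which on every iterate of every run is $1/(4\alpha_{\max})$-regular. We use this $K_0$ and this regularity constant to define $\mathcal A_{\mathbf t}$.

In all cases, put
$$H=(|\mathcal T|+1)^K,\qquad\beta=\frac{\min\{1,\mu\}\,\varepsilon^2}{16H}.$$
The number $H$ bounds the number of words of length at most $K$.

*Step 2: scalar statistics.* For a word $\mathbf t$ of length $k<K$ and $t\in\mathcal T$, consider the following functions of $x^0\in\mathcal A_{\mathbf t}$:
$$S_{\mathbf t,t}=\min_i\frac{F_i(x^k+td^k)-F_i(x^k)}{t\langle\nabla F_i(x^k),d^k\rangle},\qquad F_i(x^k+td^k),\quad i\in[m].$$
Consider also the functions $F_i(x^0)$ on $\operatorname{supp}\mathbb P$. There are at most $(m+1)H$ functions in all. The stepsize $t$ passes the Armijo test exactly when $\sigma\le S_{\mathbf t,t}$.

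By (2), (4) and (5), the numerators and denominators in $S_{\mathbf t,t}$ are at most $\Lambda^C$ in absolute value, and so are the norms of the gradients involved. The denominators are at least $\eta^2\Lambda^{-C}$ in absolute value. By Lemma 4.2, each function therefore changes by at most $\beta$ between points of its domain at distance at most
$$\delta_1=\big(\beta\eta^6\Lambda^{-CK}\big)^{2^{K_0}}.$$

Lemma 2.2 assigns a central value to each function. Let $\mathcal G$ consist of the points of $\operatorname{supp}\mathbb P$ at which every function that is defined lies within $\beta$ of its central value. Since $H\le1/\delta_1$,
$$1-\mathbb P(\mathcal G)\le5(m+1)He^{-n\delta_1^2/2}\le\frac m\delta e^{-\delta n}\qquad\text{for every }0<\delta\le\delta_1^2/10.$$

In cases (a) and (b) we have $\Lambda=2$, so $\beta\eta^6\Lambda^{-CK}\ge\varepsilon^C$. The exponent $2^{K_0}$ is at most $\varepsilon^{-C}$ in (a) and at most $C$ in (b). In case (c), $\delta_1\ge e^{-CK^2}$. This gives the values of $\delta$ in the table.

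*Step 3: the line searches agree.* Let $\mathcal E$ be the union of the closed intervals of radius $\beta$ around the central values $\bar S_{\mathbf t,t}$. Its measure is at most $2\beta H\le\varepsilon$.

Fix $\sigma\notin\mathcal E$ and two runs started in $\mathcal G$. Let $\tau\le K$ be the first index at which either run has $v<\eta$, say $v(x^\tau)<\eta$.

Suppose that the runs have used the same word $\mathbf t$ of length $k<\tau$. Then both starting points lie in $\mathcal A_{\mathbf t}$. In either run, $t\in\mathcal T$ passes the Armijo test exactly when $\sigma\le\bar S_{\mathbf t,t}$. Hence the next stepsizes agree. By induction the first $\tau$ stepsizes agree, and the definition of $\mathcal G$ yields
$$\|F(x^\tau)-F(\tilde x^\tau)\|_\infty\le2\beta.$$

*Step 4: the limits agree.* Both runs decrease every objective. Thus $F(x^\infty)\preceq F(x^\tau)$ and $F(\tilde x^\infty)\preceq F(x^\tau)+2\beta\mathbf 1$. Lemma 2.1 gives
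$$\frac\mu8\|x^\infty-\tilde x^\infty\|^2\le\frac{\eta^2}{2\mu}+\beta\le\frac{\mu\varepsilon^2}8.\qquad∎$$

For fixed $\varepsilon$, a union bound covers $e^{\delta n/3}$ runs on a problem with $e^{\delta n/3}$ objectives. We can also let $\varepsilon$ tend to zero.

**Corollary 5.1.** In Theorem 5.1, take $M$ starting points, each with law $\mathbb P$, where $\ln(mM)\le\sqrt n$. In cases (a), (b) and (c) respectively, put
$$\varepsilon_n=(\ln n)^{-c},\qquad\varepsilon_n=n^{-c},\qquad\varepsilon_n=e^{-c\sqrt{\ln n}}.$$
Let $n$ be large, and let $\sigma$ lie outside a set of measure at most $\varepsilon_n$. With probability at least $1-e^{-\sqrt n}$, the limits of all the runs considered lie within $\varepsilon_nR$ of one another.

*Proof.* For $c$ small and $n$ large, $\varepsilon=\varepsilon_n$ gives $\delta\ge n^{-1/4}$. The probability that some start misses $\mathcal G$ is then at most $e^{\sqrt n}n^{1/4}e^{-n^{3/4}}$. ∎

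**Remark 5.1.** The starting points need not be independent. The corollary thus covers Latin hypercube sampling and randomized quasi-Monte Carlo designs, whose points are individually uniform.

**Remark 5.2.** Some restriction on $m$ is necessary. If the $F_i$ are the squared distances to the $2^n$ vertices of the sampling cube, then every starting point is a Pareto solution and no run moves.

### 5.2 Nonconvex problems

Without convexity, the same argument controls the objective values after a fixed number of iterations.

**Theorem 5.2.** Let each $F_i$ have an $L$-Lipschitz gradient. Let $\mathbb P$ be uniform on a cube or sphere of diameter at most $R$ on which $\|\nabla F_i\|\le LR$ for all $i$. For every $K\ge1$ and $\varepsilon>0$ there is $\delta>0$, depending only on $K,\varepsilon,L,\gamma$, with the following property.

There are a set $\mathcal E$ of measure at most $\varepsilon$ and a set $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-m\delta^{-1}e^{-\delta n}$ such that, for $\sigma\in[\sigma_0,1/2]\setminus\mathcal E$, any two runs of SDMO started in $\mathcal G$ satisfy
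$$\|F(x^K)-F(\tilde x^K)\|_\infty\le\varepsilon R^2.$$

*Proof.* Take $R=1$. For SDMO, $\|d^k\|=v(x^k)\le\|\nabla F_i(x^k)\|$. A step with $t\le1$ therefore multiplies $v$ and each $\|\nabla F_i\|$ by at most $1+L$. All gradients along the first $K$ steps are bounded by $G=L(1+L)^K$.

Lemmas 3.1(ii) and 4.1(i) do not use convexity. Take $K_0=K$. Iterating Lemma 4.1(i) shows that $x^k$ and $d^k$ are uniformly continuous on $\mathcal A_{\mathbf t}$, with a modulus depending only on $K,\eta,L$.

Repeat Steps 2 and 3 of the previous proof with $\beta\le\varepsilon/(2H)$, adding $v(x^0)$ and $v(x^k+td^k)$ to the list of functions. Let $\tau$ be the first index at which either run has $v<\eta$, or $\tau=K$ if there is no earlier such index. At $\tau$, the two runs differ by at most $2\beta$ in $v$ and in every objective.

If $\tau<K$, both runs have $v\le\eta+2\beta$ at $\tau$. In the remaining steps, each run changes every objective by at most $GK(1+L)^K(\eta+2\beta)$. Choosing $\eta$ and $\beta$ small enough completes the proof. ∎

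### 5.3 Sharpness

We first show that the exponential order in $n$ is exact.

**Corollary 5.2.** In case (a) or (b), let $\mathbb P$ be uniform on a cube $Q$ and let $\sigma\notin\mathcal E$. There is a Pareto solution $p$ such that every Pareto solution $p'\in Q$ with $\|p'-p\|>2\varepsilon R$ satisfies
$$\big(\varepsilon\sqrt{\mu/L}\big)^n\le\mathbb P\{\|x^\infty-p'\|\le\varepsilon R\}\le\frac m\delta e^{-\delta n}.$$

*Proof.* Let $p$ be the limit of a run from $\mathcal G$, or any Pareto solution if $\mathcal G$ is empty. Theorem 5.1 gives the upper bound.

For the lower bound, put $\theta=\varepsilon\sqrt{\mu/L}$. The cube $p'+\theta(Q-p')$ has probability $\theta^n$ and lies within $\theta R$ of $p'$. The point $p'$ minimizes some $\sum_i\lambda_iF_i$ with $\lambda\in\Delta_m$, and every run decreases this function. Hence $\mu\|x^\infty-p'\|^2\le L\|x^0-p'\|^2$. ∎

Next, the logarithmic rate in case (a) cannot be replaced by a power of $n$.

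**Proposition 5.1.** There is an absolute constant $c>0$ such that the following holds for all large $n$. There are two objectives with $\mu=1/4$ and $L=3/4$, and a sampling cube with $R\in[1,2]$, for which SDMO satisfies
$$\mathbb P\{x_2^\infty\ge c/\ln n\}\ge\frac{\pi}{256},\qquad\mathbb P\{x_2^\infty\le-c/\ln n\}\ge\frac{\pi}{256}$$
for every $\sigma\le1/2$. Here $x_2^\infty$ is the second coordinate of the limit.

*Proof.* We make the loss in Lemma 4.1(i) occur at every step. Fix smooth functions $\Phi,\Psi,\Psi_0$ on $\mathbb R^2$ as follows.

- $\Phi$ is supported within distance $2$ of the origin, and $\nabla\Phi=(\pm1,0)$ within distance $1/4$ of $(0,\pm1)$.
- $\Psi$ is supported within distance $1/4$ of $(1,0)$, and $\nabla\Psi=(0,1)$ within distance $1/8$ of that point.
- $\Psi_0$ is supported in the open disc of radius $3/2$ about the origin, and $\nabla\Psi_0=(0,1)$ on the disc of radius $5/4$.

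Let $\zeta>0$ be a small absolute constant, and define
$$h_0=\frac1{4\sqrt n},\qquad h_{k+1}=h_k+\sqrt{\zeta h_k},\qquad r_0=1,\qquad r_{k+1}=r_k+2\zeta h_k.$$
Let $K$ be the first index with $h_K\ge\zeta/4$. For $k<K$ we have $h_{k+1}\ge3h_k$. It follows that $h_k\le\zeta$ and $r_k\in[1,1+\zeta]$ for $k\le K$. Since $h_{k+1}/\zeta\ge\sqrt{h_k/\zeta}$, we also have $2^K\le\log_2n$.

Put $\varphi_K=\zeta\Psi_0$ and
$$\varphi_k(z)=\zeta h_k^2\,\Phi\Big(\frac{z-(r_k,0)}{h_k}\Big)+\frac12\sqrt{\zeta h_k}\,\Psi(z)\quad(k<K),\qquad\varphi(z)=\sum_{k=0}^K4^{-k}\varphi_k(2^kz).$$
The summands have disjoint supports and Hessians of norm $O(\zeta)$. For small $\zeta$, the objectives
$$F_{1,2}(x)=\tfrac14\|x\|^2\pm\varphi(x_1,x_2)$$
therefore have Hessians between $I/4$ and $3I/4$. Their minimizers lie within $4\zeta$ of the origin.

Unit steps are always accepted, so
$$x^{k+1}=\frac{x^k}2-\xi\nabla\varphi,$$
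where $\xi$ is the projection of $-\langle x^k,\nabla\varphi\rangle/(2\|\nabla\varphi\|^2)$ onto $[-1,1]$.

Write $z^k=2^k(x_1^k,x_2^k)$. Suppose that $k<K$ and that $z^k$ is within $h_0/4$ of $(r_k,\pm h_k)$. Then $\nabla\varphi_k(z^k)=(\pm\zeta h_k,\frac12\sqrt{\zeta h_k})$, and
$$\pm\langle z^k,\nabla\varphi_k(z^k)\rangle\ge\tfrac34\zeta h_k\ge2\|\nabla\varphi_k(z^k)\|^2.$$
Thus $\xi=\mp1$, and $z^{k+1}=z^k+(2\zeta h_k,\pm\sqrt{\zeta h_k})$ is within $h_0/4$ of $(r_{k+1},\pm h_{k+1})$.

From index $K$ on, $\nabla\varphi=2^{-K}\zeta\,(0,1)$ and $|x_2^k|\le2^{1-K}\zeta$. The second coordinate then stays fixed while the others are halved. Hence $\pm x_2^\infty\ge\zeta/(8\log_2n)$.

Finally, sample from the cube of side $n^{-1/2}$ centred at $(1,0,\dots,0)$. Then $R\in[1,2]$, and each of the two initial discs has probability $\pi/256$. ∎

**Remark 5.3.** The general constants are very small, but the effect can be seen in moderate dimension. For the test problem JOS1, $F_1=\|x\|^2/n$ and $F_2=\|x-2\cdot\mathbf 1\|^2/n$. With the Barzilai-Borwein value $\alpha_i^0=2/n$, the first step projects $x^0$ onto the Pareto set $\{s\mathbf 1:0\le s\le2\}$.

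For $x^0$ uniform in $[-a,a]^n$, the mean of its coordinates exceeds $s>0$ with probability at most $e^{-3ns^2/(2a^2)}$. The instance JOS1b of [6] has $n=100$ and $a=2$. With probability above $0.98$, all 200 runs therefore miss the three quarters of the Pareto set where $s>1/2$. If $a$ is of order $\sqrt n$, the limits do spread over the segment. So the dependence on $R$ cannot be dropped.

## 6 Random quadratic problems

We now identify the selected point for the test family of [6, Section 7.2]:
$$F_i(x)=\tfrac12\langle x,A_ix\rangle+\langle b_i,x\rangle,\qquad A_i=H_iDH_i^T,\qquad i=1,2.$$
We take a common diagonal matrix $D$ with $\mu I\preceq D\preceq LI$. The orthogonal matrices $H_i$ are Haar distributed, the vectors $b_i$ are standard Gaussian, and all four are independent. Let
$$p=-(A_1+A_2)^{-1}(b_1+b_2)$$
be the minimizer of $F_1+F_2$.

**Theorem 6.1.** Let $r,\varepsilon>0$, and consider any of the four methods with $\alpha_1^0=\alpha_2^0$. Fix a starting point with $\|x^0\|\le r\sqrt n$. With probability at least $1-Ce^{-cn}$ over the problem, the following statements hold.

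(i) $\|x^\infty-p\|\le\varepsilon\sqrt n$ for every $\sigma\in[\sigma_0,1/2]$.

(ii) $\|x_i^*-p\|\ge\sqrt n/(2L)$ for $i=1,2$.

Here $c$ and $C$ depend also on $r$ and $\varepsilon$.

*Proof.* Divide all vectors by $\sqrt n$, and put
$$A=\tfrac12(A_1+A_2),\qquad E=\tfrac12(A_1-A_2),\qquad b=\tfrac12(b_1+b_2),\qquad e=\tfrac12(b_1-b_2).$$
The vectors $b$ and $e$ are independent with law $N(0,I/(2n))$.

We have $\nabla F_{1,2}(p)=\pm(Ep+e)$, and $e$ is independent of $Ep$. Except with exponentially small probability, the component of $e$ orthogonal to $Ep$ has norm at least $1/2$. This proves (ii).

*Step 1: approximate symmetry.* For an integer $J$, let $\Omega_J$ be the event that $\|b\|\le1$, that $1/2\le\|e\|\le1$, and that
$$|\langle A^iz,EA^jz'\rangle|,\quad|\langle A^iz,e\rangle|,\quad|\langle EA^iz,e\rangle|\ \le\ \frac1J\tag{7}$$
for all $0\le i,j\le J$ and $z,z'\in\{x^0,b\}$.

Condition on $b$ with $\|b\|\le1$. Given the matrices, the last two inner products are centred Gaussians with variance $O(1/n)$.

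For the first, we may take $H_i$ Haar distributed on $SO(n)$, since $D$ is diagonal. The inner product is a Lipschitz function of $(H_1,H_2)$ in the Frobenius metric, with a constant $\ell$ independent of $n$. It changes sign when $H_1$ and $H_2$ are exchanged, so its mean is zero. Such a function exceeds $t$ in absolute value with probability at most $2e^{-(n-2)t^2/(24\ell^2)}$ [16, Theorem 5.17].

Thus, for each fixed $J$, the event $\Omega_J$ fails with exponentially small probability. It remains to show that $\Omega_J$ implies (i) for some $J$ independent of $n$.

*Step 2: reduction to a sequence.* Suppose not. For each $J$, choose an instance in $\Omega_J$ and a run that violates (i). The dimension may vary, and all limits below are taken as $J\to\infty$.

Put $\eta=\mu\varepsilon/4$, and let $\tau$ be the first index with $v(x^\tau)<\eta$. By Lemma 3.1(iii), $\tau$ is bounded. Passing to a subsequence, we assume it is constant. For $k\le\tau$, the matrices $B_k$ and $B_k^{-1}$ are then bounded. For $k<\tau$, the norms $\|s_k\|$ are bounded away from zero.

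Let $\mathcal K$ be the space of sequences of the form
$$\sum_{j=0}^N\big(c_jA^jx^0+c_j'A^jb\big)+o(1),$$
where $N$ is fixed, the scalar sequences $c_j,c_j'$ are bounded, and $o(1)$ tends to zero in norm. Then $A\mathcal K\subset\mathcal K$. By (7), all $z,z'\in\mathcal K$ satisfy
$$\langle z,Ez'\rangle\to0,\qquad\langle z,e\rangle\to0,\qquad\langle Ez,e\rangle\to0.\tag{8}$$

*Step 3: the weights stay balanced.* We prove by induction on $k\le\tau$ that
$$x^k\in\mathcal K,\qquad B_k^{-1}\mathcal K\subset\mathcal K,\qquad\alpha_1^k-\alpha_2^k\to0.\tag{9}$$
This holds for $k=0$. Assume it for $k$, and write
$$\nabla F_{1,2}(x^k)=g\pm h,\qquad g=Ax^k+b\in\mathcal K,\qquad h=Ex^k+e.$$
By (8), $\langle h,z\rangle\to0$ for every $z\in\mathcal K$. Also $\langle h,e\rangle-\|e\|^2\to0$, so $\liminf\|h\|\ge1/2$.

At $\lambda=\frac12(1+\xi,1-\xi)$, the dual objective multiplied by $(\alpha_1^k)^2$ equals
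$$\|g\|^2_{B_k^{-1}}+\xi^2\|h\|^2_{B_k^{-1}}+o(1),$$
uniformly in $\xi\in[-1,1]$. Its minimizer therefore tends to zero. Hence $w_1^k-w_2^k\to0$ and $d^k\in\mathcal K$.

Let $k<\tau$. Then $s_k$ and $x^{k+1}$ lie in $\mathcal K$, whatever the stepsize. With $w$ the weights used in Step 3 of Algorithm 1,
$$y_k=(w_1+w_2)As_k+(w_1-w_2)Es_k\in\mathcal K.$$
Formula (3) now gives $B_{k+1}^{-1}\mathcal K\subset\mathcal K$. Finally, $\langle s_k,y_1^k-y_2^k\rangle=2\langle s_k,Es_k\rangle\to0$, so $\alpha_1^{k+1}-\alpha_2^{k+1}\to0$. This proves (9).

*Step 4: conclusion.* At $k=\tau$ we have $\langle g,h\rangle\to0$, so $v(x^\tau)^2=\|g\|^2+o(1)$. Since $g=A(x^\tau-p)$, it follows that $\|x^\tau-p\|\le\eta/\mu+o(1)$. Lemma 2.1 gives $\|x^\infty-x^\tau\|\le2\eta/\mu$. Thus $\|x^\infty-p\|\le3\varepsilon/4+o(1)$, a contradiction. ∎

**Remark 6.1.** The starting point in Theorem 6.1 is arbitrary. By a union bound, the theorem covers any list of $e^{cn/2}$ points in the ball of radius $r\sqrt n$ that is chosen independently of the problem. Up to the stated accuracy, all these runs return the solution of one weighted sum, and none of them approaches either end of the Pareto set.

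## 7 Conclusions

At a fixed resolution relative to $R$, and under the conditions of Theorem 5.1, random restarts in high dimensions do not vary the trade-off selected by a descent method. Barzilai-Borwein scaling and trade-off metrics do not remove this effect. For a fixed metric, reaching any other Pareto solution in the sampling cube takes $e^{\Theta(n)}$ runs. Methods intended to draw large-scale fronts therefore need another source of diversity, such as weights or interaction between the runs.

Three questions remain open.

- For two objectives with well separated minimizers, the spread is at most $n^{-c}R$, while JOS1 has spread of order $n^{-1/2}R$. What is the best exponent?
- For starts much farther away than the size of the Pareto set, small fluctuations have time to grow. At what distance does BBDMO_VM begin to spread on random quadratics?
- Theorem 5.2 concerns a fixed number of iterations. Under which conditions do the limiting objective values of nonconvex problems concentrate?

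## References

1. M. A. T. Ansary and G. Panda. A modified quasi-Newton method for vector optimization problem. *Optimization* 64, 2015.
2. F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. arXiv preprint, 2024.
3. R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.
4. J. Chen, G. Li and X. Yang. Variable metric method for unconstrained multiobjective optimization problems. arXiv:2207.07286.
5. J. Chen, L. Tang and X. Yang. A Barzilai-Borwein descent method for multiobjective optimization problems. *European J. Oper. Res.* 311, 2023.
6. J. Chen, L. Tang and X. Yang. Barzilai-Borwein descent methods for multiobjective optimization problems with variable trade-off metrics. arXiv:2309.06929.
7. J. Chen, L. Tang and X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253.
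8. J. Chen and X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.
9. J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.
10. D. Gamarnik, A. Jagannath and A. S. Wein. Low-degree hardness of random optimization problems. *FOCS*, 2020.
11. R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
12. M. Lapucci and P. Mansueto. Improved front steepest descent for multi-objective optimization. *Oper. Res. Lett.* 51, 2023.
13. M. Lapucci, P. Mansueto and D. Pucci. Effective front-descent algorithms with convergence guarantees. *SIAM J. Optim.* 36, 2026.
14. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
15. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.
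16. E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
17. C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. *Found. Comput. Math.* 23, 2023.
18. P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550.
19. B. F. Svaiter. The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous. *Oper. Res. Lett.* 46, 2018.
20. H. Tanabe, E. H. Fukuda and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization* 73, 2024.
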